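\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Entropy solutions and the vanishing noise limit for a class of degenerate second order Hamilton-Jacobi-Bellman equations with shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The Hamilton-Jacobi-Bellman (HJB) equation of a coupled forward-backward control system with degenerate noise can develop shocks, after which its viscosity solutions need not be unique. We give a well-posedness theory on an arbitrary time interval, without smallness or monotonicity conditions. The coefficients are Lipschitz, the drift is bounded and independent of $z$, and the terminal cost is in $C_b^3$. The diffusion coefficient is $\theta(t,x,y,u)\sigma(t,x)$, where the scalar $\theta$ lies between positive constants and $\sigma$ is uniformly elliptic on a fixed subspace of any dimension. We define entropy solutions to the level set form of the equation and prove existence and uniqueness. Adding a nondegenerate noise of intensity $\sqrt{\ep}\,\theta$ changes the level set function by at most $C\ep^{1/4}$. As a consequence, the perturbed value functions converge almost everywhere, for all but countably many constants added to the terminal cost. Nonconvex first order terms are allowed, and in this class no exponent larger than $1/4$ holds uniformly in the data. Finally, we exhibit a smooth diffusion coefficient, depending on $y$ and vanishing at two points, for which the vanishing noise limit fails to exist for an open set of terminal costs.

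\medskip
\textbf{Key words}. Coupled forward-backward stochastic differential equations, Hamilton-Jacobi-Bellman equation, shocks, entropy solution, vanishing viscosity

\section{Introduction}

When the cost of a control problem feeds back into the dynamics, dynamic programming leads to an HJB equation whose transport and diffusion coefficients depend on the unknown. We consider
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\partial_tW+\inf\limits_{u\in U}H_\ep(t,x,W,DW,D^2W,u)=0,\\
W(T,x)=\phi(x)+c,
\end{array}\right.
\end{equation}
where $\ep\in[0,1]$, $c\in\R$,
\[
H_\ep(t,x,y,p,A,u)=\theta^2\,\tr[a_\ep A]+h(t,x,y,p,u)+g(t,x,y,\theta p\tp\sigma,u),
\]
$\theta=\theta(t,x,y,u)$ is scalar, $\sigma=\sigma(t,x)$ and $a_\ep=\frac12(\sigma\sigma\tp+\ep I)$. Our interest is in the degenerate equation $\ep=0$ and in the limit $\ep\downarrow0$.

For $h=p\tp b(t,x,y,u)$, equation (\ref{hjb}) corresponds to minimizing $Y_t$ in the forward-backward stochastic differential equation (FBSDE)
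\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX_s=b(s,X_s,Y_s,u_s)ds+\theta(s,X_s,Y_s,u_s)\big[\sigma(s,X_s)dB_s+\sqrt\ep\,d\tilde B_s\big],\\
dY_s=-g(s,X_s,Y_s,Z_s,u_s)ds+Z_sdB_s+\tilde Z_sd\tilde B_s,\\
X_t=x,\quad Y_T=\phi(X_T)+c,
\end{array}\right.
\end{equation}
with independent Brownian motions $B$ and $\tilde B$. A typical system has some state variables driven by noise and others, such as a habit index or accumulated emissions, which carry no noise but whose drift depends on $Y$; see \cite{AP,CD} for uncontrolled models.

Peng \cite{Peng92} treated forward equations that do not involve $(Y,Z)$, and raised the question of well-posedness in the coupled case \cite{Peng99}. Pardoux and Tang \cite{PT}, Li and Wei \cite{LW}, and Hu, Ji and Xue \cite{HJX} constructed viscosity solutions for coupled systems, and \cite{HJX} also contains minimality and uniqueness theorems. These works allow more general diffusion coefficients than (\ref{fbsde}). They require weak coupling or monotonicity, which keeps the solution Lipschitz in $x$. Small noise limits under monotonicity or for short horizons are studied in \cite{CGZ}. Nondegenerate noise is another way to exclude singularities \cite{MPY,Del}.

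Without such conditions $DW$ can blow up, since (\ref{hjb}) contains the inviscid Burgers equation. The viscosity inequalities do not determine the speed of the resulting shocks. For equations in conservation form one has the entropy theory of Kruzhkov \cite{Kru} and its degenerate parabolic extensions \cite{EVZ,CP}; conservation laws are applied to FBSDEs in \cite{CD,DF}. The infimum over $u$ destroys this form. The closest earlier work is that of Giga \cite{Giga}, who introduced proper viscosity solutions with shocks for first order equations $\partial_tW+H(W,DW)=0$. He proved comparison principles, and obtained convergence of the vanishing viscosity method under additional monotonicity assumptions. Here the limit equation is of second order, so a noise of order one remains and acts on the shocks.

We treat all values of $c$ at once. Let $W_c^\ep$ be the classical solution for $\ep>0$, and define the level set function $\Phi^\ep$ by
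\begin{equation}\label{Phi}
\Phi^\ep(t,x,W^\ep_c(t,x))=-c.
\end{equation}
Thus $-\Phi^\ep(t,x,y)$ is the terminal payment that makes the optimal cost equal to $y$. We work under Assumption \ref{ass}. Besides boundedness and regularity, it asks that $\theta$ stay away from zero and that $\sigma$ satisfy a relative Lipschitz condition, which forces its range to be fixed. There are three problems.

The first is to give a meaning to the degenerate equation. We show that $\Phi^\ep$ is Lipschitz uniformly in $\ep$, although $W^\ep_c$ need not be. The principal part of its equation is the divergence of a monotone vector field, which is singular where $\partial_y\Phi^\ep=0$. This leads to a definition of entropy solutions that makes no reference to added noise, and to their existence (Theorem \ref{th-ex}).

The second is uniqueness. The principal part calls for integration by parts, whereas the Hamiltonian calls for a maximum principle. We test the difference of a semiconvex subsolution and a semiconcave supersolution with its own exponential. Under this weight the two gradients are close in mean square, and both parts can be estimated. We obtain uniqueness and
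\begin{equation}\label{rate0}
\|\Phi^\ep-\Phi^0\|_\infty\le C\ep^{1/4}
\end{equation}
(Theorem \ref{th-uni}). It follows that $W^\ep_c$ converges almost everywhere for all but countably many $c$, and that at every point the error averaged over $c$ is $O(\ep^{1/4})$ (Theorem \ref{th-W}). We do not assert convergence for the exceptional values of $c$.

The third is whether these results can be improved. The classical rate is $\ep^{1/2}$, both for conservation laws \cite{Kuz} and for Hamilton-Jacobi equations \cite{CL}. Nevertheless (\ref{rate0}) is optimal as an estimate uniform over our class (Theorem \ref{th-sharp}). The example has a nonconvex $h$, as in differential games; we do not know the best exponent when $h=p\tp b$. Some restriction on the diffusion is also necessary. For a smooth coefficient that depends on $y$ and vanishes at two points, additive noise may select no limit, for an open set of terminal costs (Theorem \ref{th-no}).

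Several ingredients have antecedents. Level set functions kept monotone in $y$ by a singular vertical term appear in Tsai, Giga and Osher \cite{TGO} and in Brenier \cite{Bre}. Combining semiconcavity with a distributional inequality for a monotone flux is the approach to crystalline curvature flow in \cite{CMP,CMNP}. The passage from pointwise to distributional inequalities follows Julin and Juutinen \cite{JJ}.

Section 2 contains the assumptions and the definition of entropy solutions. Existence is proved in Section 3, and uniqueness and convergence in Section 4. Section 5 gives the two examples. The nondegenerate problem is treated in the Appendix.

\section{The problem formulation}

Let $T>0$ be arbitrary and let $U$ be a compact metric space. We write $\xi=(t,x)$, $\zeta=(t,x,y)$ and $Q=[0,T]\times\R^n\times\R$. The symbols $D$ and $\mathrm{div}$ refer to $x$, and $\nabla$ refers to $\zeta$. We put $e_0=(1,0,0)$ and $\langle x\rangle=\sqrt{1+|x|^2}$. The matrix $\sigma$ is $n\times d$ and $z\in\R^{1\times d}$.

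\begin{assumption}\label{ass}
The coefficients are continuous, and there is $L\ge1$ such that, for all values of the arguments:

(i) $L^{-1}\le\theta\le L$, $|g(\zeta,0,u)|\le L$, $\|\phi\|_{C_b^3}\le L$, and $\theta$, $g$ are $L$-Lipschitz in $(\zeta,z)$;

(ii) $h$ is positively homogeneous of degree one in $p$, and
\[
|h(\zeta,p,u)-h(\zeta',p',u)|\le L(|p-p'|+|p||\zeta-\zeta'|);
\]

(iii) $|\sigma|\le L$ and $|p\tp(\sigma(\xi)-\sigma(\xi'))|\le L|\xi-\xi'|\,|p\tp\sigma(\xi)|$.
\end{assumption}

\begin{remark}
Condition (ii) holds for $h=p\tp b(\zeta,u)$ with $b$ bounded and Lipschitz, and for a supremum of such terms over a second control. Condition (iii) holds for $\sigma=\sigma_*\gamma(t,x)$, where $\sigma_*$ is a constant matrix of any rank and $\gamma$ is bounded and Lipschitz with $\gamma\gamma\tp$ uniformly positive definite. No relation between $L$ and $T$ is assumed.
\end{remark}

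Unless otherwise stated, $C$ denotes constants that depend only on $n,d,L,T$, and $C_\ep$ may also depend on $\ep$. Let $\sigma_\ep=(\sigma,\sqrt\ep I)\in\R^{n\times(d+n)}$. Then $a_\ep=\frac12\sigma_\ep\sigma_\ep\tp$, and $\sigma_\ep$ satisfies the second inequality in (iii). We regard $g$ as a function of $z\in\R^{1\times(d+n)}$ that ignores the last $n$ entries.

When $h=p\tp b$ and $\ep>0$, the value function is the infimum of $\mathbb E[Y_t]$ over all weak solutions to (\ref{fbsde}) with $u$ progressively measurable and $\mathbb E[\sup_s|Y_s|^2+\int_t^T(|Z_s|^2+|\tilde Z_s|^2)ds]<\infty$. The next result follows from the theory of uniformly parabolic equations and is proved in the Appendix.

\begin{proposition}\label{pr-cl}
Suppose Assumption \ref{ass} holds and $\ep>0$. Then (\ref{hjb}) has a unique solution $W_c^\ep\in C_b^{1,2}$. For some $\beta>0$ depending on $\ep$, the functions $W_c^\ep-c$ are bounded in $C_b^{1+\beta/2,2+\beta}$ uniformly in $c$. Moreover,
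\begin{equation}\label{basic}
|W_c^\ep-\phi-c|\le C(T-t),\qquad C_\ep^{-1}\le\frac{W^\ep_{c'}-W^\ep_c}{c'-c}\le C_\ep\quad(c\ne c').
\end{equation}
If $h=p\tp b$, then $W_c^\ep$ is the value function.
\end{proposition}

Thus (\ref{Phi}) defines a Lipschitz function on $Q$, with
\begin{equation}\label{basic2}
|\Phi^\ep(t,x,y)-\phi(x)+y|\le C(T-t),\qquad -\partial_y\Phi^\ep\ge C_\ep^{-1}.
\end{equation}

We now derive its equation. Gradients are written as $P=(q,p,-\alpha)$. For $\alpha>0$, let $Z$ solve the algebraic equation
\begin{equation}\label{alg}
\alpha Z=p\tp\sigma_\ep(\xi).
\end{equation}
If $\alpha=0$ and $p\tp\sigma_\ep=0$, we take $Z=0$. In both cases set
\[
m=\tfrac12\alpha|Z|^2,\qquad F_\ep(\zeta,P)=\inf_{u\in U}\theta^{-2}\{q+h(\zeta,p,u)+\alpha g(\zeta,\theta Z,u)\},
\]
where $\theta=\theta(\zeta,u)$. Note that $\alpha m=p\tp a_\ep p$. The function $F_\ep$ is positively homogeneous in $P$, and
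\begin{equation}\label{F}
\begin{array}{c}
|F_\ep(\zeta,P)|\le C|P|,\qquad |F_\ep(\zeta,P)-F_\ep(\zeta',P)|\le C|P||\zeta-\zeta'|,\\[2pt]
F_\ep(\zeta,P+se_0)\ge F_\ep(\zeta,P)+L^{-2}s\quad(s\ge0).
\end{array}
\end{equation}
Put $\mathcal E(\zeta,P,A)=\tr[a_\ep(\xi)A]+F_\ep(\zeta,P)$. Division by $\theta^2$ under an infimum preserves its sign. Hence, for any $\alpha>0$, the equation in (\ref{hjb}) is equivalent to
\begin{equation}\label{graph}
\mathcal E\big((\xi,W),\ \alpha(\partial_tW,DW,-1),\ \alpha D^2W\big)=0.
\end{equation}
Let $\psi$ be smooth, with $\nabla\psi=(q,p,-\alpha)$ and $\alpha>0$. Define $J\eta=(\eta,p\tp\eta/\alpha)$ for $\eta\in\R^n$, and $A_\psi=J\tp(\nabla^2_{(x,y)}\psi)J$. A level set of $\psi$ is a graph $y=W(\xi)$ with $\alpha(\partial_tW,DW)=(q,p)$ and $\alpha D^2W=A_\psi$. Furthermore,
\begin{equation}\label{div}
\tr[a_\ep A_\psi]=\tr[a_\ep D^2\psi]+\frac{2p\tp a_\ep D\partial_y\psi}{\alpha}+\frac{p\tp a_\ep p}{\alpha^2}\partial_y^2\psi=\tr[a_\ep D^2\psi]+\partial_ym.
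\end{equation}
So the level set form of (\ref{hjb}) is
\begin{equation}\label{ls}
\tr[a_\ep D^2\Phi]+\partial_ym+F_\ep(\zeta,\nabla\Phi)=0,\qquad\Phi(T,x,y)=\phi(x)-y.
\end{equation}
A shock of $W$ is a vertical segment on which $\alpha=0$.

A \emph{test function} is a nonnegative Lipschitz function with compact support in the interior of $Q$. A Lipschitz function $\psi$ on $Q$ is \emph{$\ep$-admissible} if $\psi+y$ is bounded, $\alpha\ge0$ and (\ref{alg}) is solvable almost everywhere, and $m$ is locally integrable in the interior of $Q$. For such $\psi$ and a test function $\chi$, let
\[
\mathcal I_\ep(\psi,\chi)=\int_Q\big[\chi F_\ep(\zeta,\nabla\psi)-p\tp\mathrm{div}(\chi a_\ep)-m\,\partial_y\chi\big]d\zeta .
\]

\begin{definition}\label{def}
Let $\ep\in[0,1]$.

(i) An entropy subsolution is a semiconvex $\ep$-admissible $\psi$ such that $\mathcal I_\ep(\psi,\chi)\ge0$ for every test function with $\partial_y\chi\ge-M\alpha$ for some constant $M\ge0$.

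(ii) An entropy supersolution is a semiconcave $\ep$-admissible $\psi$ such that $\mathcal I_\ep(\psi,\chi)\le0$ for every test function with $\partial_y\chi\le M\alpha$ for some constant $M\ge0$.

(iii) A function $\Phi$ with $\Phi(T,x,y)=\phi(x)-y$ is an entropy solution to (\ref{ls}) if it is a uniform limit of entropy subsolutions and also a uniform limit of entropy supersolutions.
\end{definition}

\begin{remark}
The restriction on $\chi$ encodes the jump conditions. Take $n=1$, $\ep=0$, $\sigma=0$, $g=0$, $\theta=1$, $h=b(y)p$, and suppose that $\psi=x-st$ for $y_-<y<y_+$. On this interval the test functions in (i) are nondecreasing and those in (ii) are nonincreasing. Formally they give $\int_y^{y_+}(b-s)\ge0\ge\int_{y_-}^y(b-s)$, which are the conditions of Rankine-Hugoniot and Oleinik. Part (iii) is modeled on the approximation of viscosity solutions by sup- and inf-convolutions \cite{CIL}.
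\end{remark}

The map $\psi\mapsto-\psi(t,x,-y)$ exchanges (i) and (ii). It preserves Assumption \ref{ass} and replaces $\inf_u$ by $\sup_u$. The arguments of Section 3 are insensitive to this replacement, so we give them for subsolutions only.

\section{The existence of entropy solutions}

\subsection{A uniform Lipschitz estimate}

The diffusion in the $y$ direction is $Z=p\tp\sigma_\ep/\alpha$. Its Lipschitz constant in $\xi$ is unbounded as $\alpha\downarrow0$, so the usual doubling of variables fails. We match the vertical diffusions at two points exactly, by a rotation of the noise and a change of its speed.

\begin{lemma}\label{le-two}
Suppose Assumption \ref{ass} holds. Let $0<\varrho\le1$, $|\zeta-\zeta'|\le\varrho$, and $P=(q,p,-\alpha)$ with $\alpha>0$ and $|P|\le N$. Let $A,A'$ be symmetric matrices such that
\begin{equation}\label{mat}
\eta\tp A\eta-(\eta')\tp A'\eta'\le\frac N\varrho|\eta-\eta'|^2\quad\text{whenever }p\tp\eta=p\tp\eta'.
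\end{equation}
Then there is $\kappa\in[(1+L)^{-1},1+L]$ such that
\[
\mathcal E(\zeta,P,A)\le\kappa^2\mathcal E(\zeta',P,A')+CN\varrho .
\]
\end{lemma}

\begin{proof}
Let $e=p\tp\sigma_\ep(\xi)$ and $e'=p\tp\sigma_\ep(\xi')$. By Assumption \ref{ass} (iii), $|e-e'|\le L\varrho\min\{|e|,|e'|\}$. If $e=e'=0$, take $\kappa=1$ and $O=I$. Otherwise let $\kappa=|e|/|e'|$, and let $O$ be a rotation in a plane containing $e$ and $e'$ such that $\kappa e'O=e$. Then $\kappa$ lies in the stated interval and $|\kappa-1|+|O-I|\le C\varrho$.

Corresponding columns of $\sigma_\ep(\xi)$ and $\kappa\sigma_\ep(\xi')O$ have the same scalar product with $p$, and they differ by at most $C\varrho$. Summing (\ref{mat}) over the columns gives
\[
\tr[a_\ep(\xi)A]-\kappa^2\tr[a_\ep(\xi')A']\le CN\varrho.
\]
By (\ref{F}), $|F_\ep(\zeta,P)-\kappa^2F_\ep(\zeta',P)|\le CN\varrho$ as well.
\end{proof}

\begin{proposition}\label{pr-lip}
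Suppose Assumption \ref{ass} holds. There is $K\ge1$, depending only on $n,d,L,T$, such that $\Phi^\ep$ is $K$-Lipschitz on $Q$ for every $\ep\in(0,1]$.
\end{proposition}

\begin{proof}
By (\ref{basic2}) there is $N_0\ge1$, independent of $\ep$, such that $|\Phi^\ep(\zeta)-\Phi^\ep(\zeta')|\le N_0|\zeta-\zeta'|$ if $|\zeta-\zeta'|\ge1$ or $\max\{t,t'\}=T$. Let $N(t)=N_0e^{\mu(T-t)}$ with $\mu>0$, and suppose that
\[
\sup_{Q\times Q}\{\Phi^\ep(\zeta)-\Phi^\ep(\zeta')-N(t)|\zeta-\zeta'|\}>0.
\]
We may assume that the supremum is attained. Indeed, translate the variables $(x,y)$ along a maximizing sequence. Since $\ep$ is fixed, a subsequence of the translates of $\sigma$, $F_\ep$ and $\Phi^\ep+y$ converges locally uniformly. The translates of the two solutions whose graphs pass through the two points converge in $C^{1,2}_{loc}$. The limits still satisfy Assumption \ref{ass} (iii), (\ref{basic2}), (\ref{F}) and (\ref{graph}), and nothing else is used below.

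Let $(\zeta,\zeta')$ be a maximum point, $\varrho=|\zeta-\zeta'|$ and $N=N(t)$. Then $0<\varrho<1$ and $t,t'<T$. Put $P=N(\zeta-\zeta')/\varrho=(q,p,-\alpha)$. Varying $y$ and using (\ref{basic2}), we see that $\alpha>0$. Let $W$ and $W'$ be the members of the family $(W_c^\ep)$ whose graphs contain $\zeta$ and $\zeta'$. Since $\Phi^\ep$ is constant on these graphs, the function
\[
(\xi_1,\xi_2)\mapsto N(t_1)\,|(\xi_1,W(\xi_1))-(\xi_2,W'(\xi_2))|
\]
has a minimum at $(\xi,\xi')$. The first order conditions, which are one-sided in time, give
\[
\alpha DW(\xi)=\alpha DW'(\xi')=p,\qquad\alpha\partial_tW(\xi)\le q-\mu N\varrho,\qquad\alpha\partial_tW'(\xi')\ge q.
\]
The second order condition gives (\ref{mat}) for $A=\alpha D^2W(\xi)$ and $A'=\alpha D^2W'(\xi')$, because $|J\eta-J\eta'|=|\eta-\eta'|$ when $p\tp\eta=p\tp\eta'$. By (\ref{graph}) and (\ref{F}),
\[
\mathcal E(\zeta,P,A)\ge L^{-2}\mu N\varrho,\qquad\mathcal E(\zeta',P,A')\le0.
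\]
Lemma \ref{le-two} yields $\mu\le CL^2$. Choosing $\mu$ larger, we obtain the result with $K=N_0e^{\mu T}$.
\end{proof}

\subsection{The entropy inequalities}

\begin{lemma}\label{le-conv}
Suppose Assumption \ref{ass} holds. There is $C_0$, depending only on $n,d,L,T$, such that for $\ep\in(0,1]$ and $0<r\le1/(4K)$ the function
\begin{equation}\label{conv}
\psi_r^\ep(\zeta)=\max_{\bar\zeta\in Q}\Big\{\Phi^\ep(\bar\zeta)-\frac{|\bar\zeta-\zeta|^2}{2r}-K(\bar t-t)\Big\}-C_0r(T-t)
\end{equation}
is $\ep$-admissible and satisfies $\mathcal I_\ep(\psi_r^\ep,\chi)\ge0$ for every test function. Moreover,
\begin{equation}\label{convb}
|\nabla\psi_r^\ep|\le C,\qquad\nabla^2\psi_r^\ep\ge-r^{-1}I,\qquad\|\psi_r^\ep-\Phi^\ep\|_\infty\le Cr.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ denote the maximum in (\ref{conv}). By Proposition \ref{pr-lip}, every maximizer satisfies $|\bar\zeta-\zeta|\le4Kr$ and $\bar t\le t$. The bounds (\ref{convb}) follow as usual for a sup-convolution. Also $-\partial_y\psi\ge C_\ep^{-1}$, so $\psi$ is $\ep$-admissible.

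By Alexandrov's theorem, $\psi$ has a second order expansion at almost every interior point $\zeta$. At such a point let $\bar\zeta$ be the maximizer. Then
\[
P:=\nabla\psi(\zeta)=(\bar\zeta-\zeta)/r+Ke_0=(q,p,-\alpha),\qquad|P|\le5K.
\]
Let $W$ be the member of $(W^\ep_c)$ whose graph contains $\bar\zeta$. The function
\[
(\xi_1,\zeta_2)\mapsto\psi(\zeta_2)+\frac{|(\xi_1,W(\xi_1))-\zeta_2|^2}{2r}+K(t_1-t_2)
\]
has a minimum at $(\bar\xi,\zeta)$, and $\bar t<T$. Hence $\alpha DW(\bar\xi)=p$ and $\alpha\partial_tW(\bar\xi)\le q$. Vary $x_1$ in the direction $\eta$ and $(x_2,y_2)$ in the direction $J\eta'$. This gives (\ref{mat}) with $A=\alpha D^2W(\bar\xi)$, $A'=A_\psi(\zeta)$, $\varrho=4Kr$ and $N=5K$. Since $\mathcal E(\bar\zeta,P,A)\ge0$, Lemma \ref{le-two} implies $\mathcal E(\zeta,P,A_\psi)\ge-Cr$. By (\ref{F}), for a suitable $C_0$,
\begin{equation}\label{ae}
\tr[a_\ep A_\psi]+F_\ep(\zeta,\nabla\psi_r^\ep)\ge0\quad\text{a.e.}
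\end{equation}

Let $\psi_j$ be mollifications of $\psi$ near the support of $\chi$. Their first and second derivatives converge almost everywhere to the pointwise derivatives of $\psi$. Their gradients are bounded, $-\partial_y\psi_j\ge C_\ep^{-1}$, and $\nabla^2\psi_j\ge-r^{-1}I$. Thus $\tr[a_\ep A_{\psi_j}]$ is bounded below uniformly in $j$. Fatou's lemma, (\ref{div}) and integration by parts give
\[
\int\chi\,\tr[a_\ep A_\psi]\le\liminf_j\int\chi\,\tr[a_\ep A_{\psi_j}]=-\int\big[p\tp\mathrm{div}(\chi a_\ep)+m\,\partial_y\chi\big].
\]
Together with (\ref{ae}), this proves the lemma.
\end{proof}

\begin{theorem}\label{th-ex}
Suppose Assumption \ref{ass} holds. For every $\ep\in[0,1]$, equation (\ref{ls}) has a $K$-Lipschitz entropy solution. For $\ep>0$ the function $\Phi^\ep$ is one.
\end{theorem}

\begin{proof}
For $\ep>0$ this follows from Lemma \ref{le-conv} and its counterpart for supersolutions. By Proposition \ref{pr-lip}, $\Phi^\ep$ converges locally uniformly to some $\Phi^0$ along a sequence $\ep\downarrow0$, to which we restrict ourselves. Fix $r$ and write $\psi^\ep=\psi_r^\ep$. These functions converge locally uniformly to the function $\psi$ obtained from $\Phi^0$ by (\ref{conv}). By uniform semiconvexity, $\nabla\psi^\ep\to\nabla\psi$ almost everywhere. In view of (\ref{convb}), it suffices to prove that $\psi$ is an entropy subsolution for $\ep=0$. Quantities attached to $\psi^\ep$ carry the superscript $\ep$.

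\textbf{Step 1.} We show that $\psi$ is $0$-admissible. Use the test function
\[
\chi=\varsigma(t,x)\,(\psi^\ep+y-|y|/2+R)^+,
\]
where $\varsigma$ is a cutoff and $R$ is large. Its support and Lipschitz constant are bounded uniformly in $\ep$, so Lemma \ref{le-conv} bounds $\int m^\ep\partial_y\chi$ from above. On $\{\chi>0\}$ we have $\partial_y\chi\ge\varsigma(\frac12-\alpha^\ep)$, and $\alpha^\ep m^\ep$ is bounded. Hence $m^\ep$ is bounded in $L^1_{loc}$, and $\liminf m^\ep\in L^1_{loc}$.

Since $|(p^\ep)\tp\sigma|^2\le2\alpha^\ep m^\ep$, it follows that $p\tp\sigma=0$ almost everywhere on $\{\alpha=0\}$, and that $m\le\liminf m^\ep$. This proves admissibility. Moreover $F_\ep(\zeta,\nabla\psi^\ep)\to F_0(\zeta,\nabla\psi)$ almost everywhere. This is clear on $\{\alpha>0\}$. On $\{\alpha=0\}$ the term containing $g$ is at most $C(\alpha^\ep+|(p^\ep)\tp\sigma|)$ in absolute value, which tends to zero.

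\textbf{Step 2.} Let $\chi$ be a test function with $\partial_y\chi+M\alpha\ge0$. On its support $S$ define
\[
\chi^\ep=\big(\chi+M(\psi^\ep-\psi)-M\sup_S|\psi^\ep-\psi|\big)^+\le\chi,
\]
and extend it by zero. Then $\chi^\ep\to\chi$ and $\nabla\chi^\ep\to\nabla\chi$ boundedly almost everywhere, and
\[
m^\ep\partial_y\chi^\ep=1_{\{\chi^\ep>0\}}\big[m^\ep(\partial_y\chi+M\alpha)-M(p^\ep)\tp a_\ep p^\ep\big].
\]
By Fatou's lemma and $\alpha m=p\tp a_0p$, we get $\liminf\int m^\ep\partial_y\chi^\ep\ge\int m\,\partial_y\chi$. The other terms of $\mathcal I_\ep$ converge. Therefore $\mathcal I_0(\psi,\chi)\ge\limsup\mathcal I_\ep(\psi^\ep,\chi^\ep)\ge0$.
\end{proof}

\section{The uniqueness of entropy solutions}

\subsection{The comparison theorem}

We compare a subsolution and a supersolution with different noise levels, either of which may be zero.

\begin{theorem}\label{th-comp}
Suppose Assumption \ref{ass} holds. Let $\psi_1$ be an entropy subsolution for $\ep_1$ and $\psi_2$ an entropy supersolution for $\ep_2$. Assume that
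\[
|\nabla\psi_i|+|\psi_i+y|\le K',\qquad\nabla^2\psi_1\ge-r^{-1}I,\qquad\nabla^2\psi_2\le r^{-1}I,
\]
where $0<r\le1$, and put $\delta=|\sqrt{\ep_1}-\sqrt{\ep_2}|$. Then, for every $\lambda\ge1$,
\begin{equation}\label{comp}
\sup_Q(\psi_1-\psi_2)\le\sup_{t=T}(\psi_1-\psi_2)+C\big((\lambda r)^{-1/2}+\lambda\delta^2\big),
\end{equation}
where $C$ depends only on $n,d,L,T,K'$.
\end{theorem}

The following lemma replaces the vanishing of the gradient at a maximum point.

\begin{lemma}\label{le-1d}
Let $f$ be Lipschitz on $[s_0,s_1]$ with $f''\ge-\Lambda$, where $\Lambda\ge0$, and let $\lambda>0$. Then
\[
\lambda\int_{s_0}^{s_1}e^{\lambda f}|(f')^+|^2\le\Lambda\int_{s_0}^{s_1}e^{\lambda f}+\|f'\|_\infty e^{\lambda f(s_1)}.
\]
If $f$ is Lipschitz on $\R$, $f''\ge-\Lambda$ and $f(\pm\infty)=-\infty$, then $\lambda\int e^{\lambda f}|f'|^2\le2\Lambda\int e^{\lambda f}$.
\end{lemma}

\begin{proof}
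The left side of the first inequality is $\int(e^{\lambda f})'(f')^+$. Integrate by parts, using that $(f')^++\Lambda s$ is nondecreasing. The boundary term at $s_0$ is nonpositive. For the second inequality, apply the first to $f(s)$ and $f(-s)$ on increasing intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-comp}]
Constants may depend on $K'$. Fix $\zeta_0=(t_0,x_0,y_0)\in Q$. Put $\mathcal R=(\lambda r)^{-1/2}+\lambda\delta^2$ and note that $\lambda^{-1}+\delta\le C\mathcal R$.

\textbf{Step 1.} We localize in $y$ by relabeling the level sets. Let
\[
\ell(s)=s+\tfrac12\big(\langle s-\psi_2(\zeta_0)\rangle-1\big),\qquad\tilde\psi_2=\ell(\psi_2).
\]
This multiplies $\nabla\psi_2$, $m$ and $F_{\ep_2}$ by $\ell'\in[\frac12,\frac32]$ and leaves $Z$ unchanged. We have
\[
\mathcal I_{\ep_2}(\tilde\psi_2,\chi)=\mathcal I_{\ep_2}(\psi_2,\chi\ell'(\psi_2)),
\]
because the terms containing $\ell''$ add up to $\chi\ell''(\alpha m-p\tp a_{\ep_2}p)=0$. Multiplication by $\ell'(\psi_2)$ preserves the restriction on test functions. So $\tilde\psi_2$ satisfies the inequality in Definition \ref{def} (ii). From now on the index $2$ on $q,p,\alpha,Z,m,F$ refers to $\tilde\psi_2$, and we write $a_i$ for $a_{\ep_i}$, $i=1,2$.

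For $\gamma\in(0,1]$ let
\[
w=\psi_1-\tilde\psi_2+\gamma t-\lambda^{-1}\langle x-x_0\rangle,\qquad E=e^{\lambda w},\qquad G=(\partial_tw)^++|Dw|+|\partial_yw|.
\]
Then $|\nabla w|\le C$, $\nabla^2w\ge-Cr^{-1}I$, and $E$ decays exponentially in $(x,y)$. Also
\[
q_1-q_2=\partial_tw-\gamma,\qquad|p_1-p_2-Dw|\le\lambda^{-1},\qquad\alpha_2-\alpha_1=\partial_yw.
\]

\textbf{Step 2.} We establish two pointwise relations. Put $\mathcal D=\sqrt{\alpha_1\alpha_2}\,|Z_1-Z_2|$. From $\alpha_im_i=p_i\tp a_ip_i$ and (\ref{alg}),
\begin{equation}\label{mono}
\begin{aligned}
&(p_1-p_2)\tp(a_1p_1-a_2p_2)+(\alpha_2-\alpha_1)(m_1-m_2)\\
&\qquad=\alpha_2m_1+\alpha_1m_2-p_1\tp(a_1+a_2)p_2=\tfrac12\mathcal D^2-\tfrac12\delta^2p_1\tp p_2 .
\end{aligned}
\end{equation}
This identity remains valid where $\alpha_1$ or $\alpha_2$ vanishes.

Next suppose, for instance, that $\alpha_2\le\alpha_1$. Then $\alpha_2|Z_1-Z_2|\le\mathcal D$, and
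\[
(\alpha_1-\alpha_2)|Z_1|\le|\alpha_1Z_1-\alpha_2Z_2|+\mathcal D\le C(|p_1-p_2|+\delta)+\mathcal D.
\]
By the Lipschitz continuity and linear growth of $g$ in $z$,
\[
|\alpha_1g(\zeta,\theta Z_1,u)-\alpha_2g(\zeta,\theta Z_2,u)|\le C(|\alpha_1-\alpha_2|+|p_1-p_2|+\delta+\mathcal D).
\]
The case $\alpha_1\le\alpha_2$ is symmetric. Hence
\begin{equation}\label{ham}
F_1-F_2\le-L^{-2}\gamma+C(G+\mathcal R+\mathcal D).
\end{equation}

\textbf{Step 3.} Let $\chi=\varsigma(t)(E-k)^+$, where $k>0$ and $\varsigma\in C_c^\infty(0,T)$ takes values in $[0,1]$. Since
\[
\partial_y\chi=\lambda\varsigma E1_{\{E>k\}}(\alpha_2-\alpha_1),
\]
this test function is allowed for both $\psi_1$ and $\tilde\psi_2$. We subtract the two inequalities and use $\mathrm{div}\,a_1=\mathrm{div}\,a_2$:
\begin{align*}
0\le\int_{\{E>k\}}\varsigma\Big\{&(E-k)\big[F_1-F_2-(p_1-p_2)\tp\mathrm{div}\,a_1\big]\\
&-\lambda E\big[(Dw)\tp(a_1p_1-a_2p_2)+(\alpha_2-\alpha_1)(m_1-m_2)\big]\Big\}d\zeta.
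\end{align*}
Replacing $Dw$ by $p_1-p_2$ changes the expression in braces by at most $E|a_1p_1-a_2p_2|\le CE(G+\mathcal R)$. By (\ref{mono}) and (\ref{ham}), that expression is therefore bounded above by
\[
-L^{-2}\gamma(E-k)+CE(G+\mathcal R)+E\big(C\mathcal D-\tfrac\lambda2\mathcal D^2\big).
\]
The last term is at most $CE/\lambda$. Letting $k\downarrow0$ and $\varsigma\uparrow1$, we obtain
\begin{equation}\label{main}
\gamma\int_QE\le C\int_QE(G+\mathcal R).
\end{equation}

\textbf{Step 4.} Put $V=\int_QE$ and $V_T=\int E(T,x,y)\,dxdy$. Lemma \ref{le-1d}, applied along the coordinate lines, gives
\[
\lambda\int_QEG^2\le Cr^{-1}V+CV_T.
\]
If $V\ge V_T$, then $\int_QEG\le C(\lambda r)^{-1/2}V$ by the Cauchy-Schwarz inequality. In that case (\ref{main}) implies $\gamma\le C_1\mathcal R$, with $C_1$ independent of $\gamma$.

If $2C_1\mathcal R>1$, then (\ref{comp}) follows from $|\psi_1-\psi_2|\le2K'$. Otherwise choose $\gamma=2C_1\mathcal R$, so that $V<V_T$. Let $S=\sup_{t=T}(\psi_1-\psi_2)$. Since $w$ is Lipschitz and $|\psi_2+y|\le K'$,
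\[
C^{-1}\lambda^{-n-2}e^{\lambda w(\zeta_0)}\le V<V_T\le Ce^{\lambda(S+\gamma T)}.
\]
As $\tilde\psi_2(\zeta_0)=\psi_2(\zeta_0)$, it follows that
\[
(\psi_1-\psi_2)(\zeta_0)\le S+\gamma T+C\lambda^{-1}(1+\log\lambda)\le S+C\mathcal R.
\]
The point $\zeta_0$ was arbitrary.
\end{proof}

\begin{theorem}\label{th-uni}
Suppose Assumption \ref{ass} holds. For every $\ep\in[0,1]$, equation (\ref{ls}) has exactly one entropy solution $\Phi^\ep$, and
\begin{equation}\label{rate}
\|\Phi^{\ep_1}-\Phi^{\ep_2}\|_\infty\le C|\sqrt{\ep_1}-\sqrt{\ep_2}|^{1/2},\qquad\ep_1,\ep_2\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Take $\ep_1=\ep_2$ in (\ref{comp}) and let $\lambda\to\infty$. Then $\sup_Q(\psi_1-\psi_2)\le\sup_{t=T}(\psi_1-\psi_2)$ for every entropy subsolution and supersolution. This inequality passes to uniform limits and gives uniqueness.

For distinct $\ep_1,\ep_2>0$, apply (\ref{comp}) to $\psi_r^{\ep_1}$ and to the corresponding supersolution for $\ep_2$. By (\ref{convb}),
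\[
\Phi^{\ep_1}-\Phi^{\ep_2}\le C\big(r+(\lambda r)^{-1/2}+\lambda\delta^2\big).
\]
Choose $r=\delta^{1/2}/(4K)$ and $\lambda=r^{-3}$, and then exchange the indices. The case where one noise level is zero follows from the construction of $\Phi^0$.
\end{proof}

\subsection{The vanishing noise limit of the value functions}

The level set $\{y:\Phi^0(\xi,y)=-c\}$ is a nonempty compact interval. Denote it by $[W_c^-(\xi),W_c^+(\xi)]$. A bounded function is called a discontinuous viscosity solution if its upper and lower semicontinuous envelopes are a viscosity subsolution and a viscosity supersolution respectively.

\begin{theorem}\label{th-W}
Suppose Assumption \ref{ass} holds.

(i) For all $\ep\in(0,1]$ and $c,c_0\in\R$, everywhere on $[0,T]\times\R^n$,
\begin{equation}\label{sand}
W^+_{c-C\ep^{1/4}}\le W_c^\ep\le W^-_{c+C\ep^{1/4}},\qquad\int_{c_0}^{c_0+1}|W_c^\ep-W_c^\pm|\,dc\le C\ep^{1/4}.
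\end{equation}

(ii) For every $c$, both $W_c^-$ and $W_c^+$ are discontinuous viscosity solutions to (\ref{hjb}) with $\ep=0$.

(iii) For all but countably many $c$, we have $W_c^-=W_c^+$ almost everywhere. For these $c$ the whole family $W_c^\ep$ converges to this function as $\ep\downarrow0$, almost everywhere and in $L^1_{loc}$.
\end{theorem}

\begin{proof}
(i) Let $\eta>\|\Phi^\ep-\Phi^0\|_\infty$. Then $|\Phi^0(\xi,W_c^\ep(\xi))+c|<\eta$. Since $\Phi^0$ is nonincreasing in $y$,
\begin{equation}\label{sand2}
W^+_{c-\eta}\le W_c^\ep\le W^-_{c+\eta}.
\end{equation}
By (\ref{rate}) we may take $\eta=C\ep^{1/4}$. Consequently $|W_c^\ep-W_c^\pm|\le W^+_{c+\eta}-W^+_{c-\eta}$. The integral of the right side over a unit interval of $c$ is at most $C\eta$, because $|W_c^+-c|\le C$.

(ii) With the same $\eta$, we have $W_c^+\le W^\ep_{c+\eta}\le W^+_{c+2\eta}$. By continuity of $\Phi^0$, the functions $W^+_{c'}$ are upper semicontinuous and decrease to $W_c^+$ as $c'\downarrow c$. Hence the upper and lower half-relaxed limits of $W^\ep_{c+\eta}$ are the two envelopes of $W_c^+$. Half-relaxed limits of solutions are viscosity sub- and supersolutions of the limit equation \cite{BP}, \cite[Section 6]{CIL}. The terminal condition follows from (\ref{basic}). The proof for $W_c^-$ is the same.

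(iii) The sets $\{\Phi^0=-c\}$ are disjoint, so at most countably many of them have positive Lebesgue measure in $Q$. For every other $c$, Fubini's theorem gives $W_c^-=W_c^+$ almost everywhere. Each limit point $y$ of $W_c^\ep(\xi)$ satisfies $\Phi^0(\xi,y)=-c$, and the family is bounded.
\end{proof}

\begin{remark}
Suppose that $W_c^\ep(\xi)$ is already known to converge for each $c$, to a limit that is continuous in $c$. Then (\ref{sand}) shows that $W_c^-(\xi)$ and $W_c^+(\xi)$ both equal this limit, for every $c$. In this sense the entropy solution extends the solutions obtained from stability estimates for (\ref{fbsde}).
\end{remark}

\section{Two examples}

\subsection{The exponent $1/4$}

In the following example a circular shock of radius $N^{-1}$ is nearly at rest when $\ep=0$. With noise, the levels inside the shock layer mix while moving at different tangential speeds. As in Taylor dispersion \cite{Tay}, this produces an effective diffusion, here of size $\ep N^2$. The shock then moves a distance of order $\ep N^3$.

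\begin{theorem}\label{th-sharp}
There are $L,\kappa_0,c_*>0$ with the following property. For every large integer $N$ there are data satisfying Assumption \ref{ass} with this $L$, with $n=T=2$, $\sigma=0$, $g=0$ and $\theta=1$, such that
\[
\|\Phi^\ep-\Phi^0\|_\infty\ge c_*\ep^{1/4}\quad\text{for }\ep=2\kappa_0N^{-4}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We choose the data. Fix $\rho\in C_c^\infty(-\frac12,\frac12)$ with $0\le\rho\le2$ and $\int\rho=1$, and put
\[
m_0(y,\omega)=1-y^2+\tfrac14\rho(y)\cos(\omega+y).
\]
Let $k\in C_b^\infty$ equal $-\partial_ym_0$ for $|y|\le2$ and be independent of $\omega$ for $|y|\ge\frac12$. Let $\bar y=\max\{-1,\min\{y,1\}\}$ and
\[
h(t,y,p)=\begin{cases}2(t-1)(4+\bar y)|p|,&1\le t\le2,\\ \min\{1-t,N^{-1}\}\,|p|\,k(y,N\arg p),&0\le t\le1.\end{cases}
\]
Take $\phi(x)=\phi_0(|x|-4)$, where $\phi_0$ is smooth, $0\le\phi_0'\le1$, $\phi_0(s)=s$ on $[-2,2]$, and $\phi_0'=0$ outside $[-3,3]$. Assumption \ref{ass} holds uniformly in $N$.

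For $t>1$, the equation
\[
\phi_0\big(|x|-4+(1-(t-1)^2)(4+\bar y)\big)-y=-c
\]
defines $y$ as a function of $(t,x)$ that is Lipschitz on $\{t\ge t_1\}$ for each $t_1>1$. Its superlevel set at level $y$ expands backward in time with normal speed $2(t-1)(4+\bar y)$, so it is a viscosity solution for $\ep=0$. The usual first order comparison proof applies when one of the two functions is Lipschitz, since only bounded gradients occur. By Theorem \ref{th-W} (ii), this solution equals $W_c^\pm$. Letting $t\downarrow1$, we find $\Phi^0(1,x,y)=\phi_0(|x|+\bar y)-y$.

Write $\varrho=N|x|$. At $t=1$ and for $R\in[\frac12,1]$, we conclude that
\begin{equation}\label{start}
\begin{array}{c}
-1-N^{-1}\le W^\pm_{-R/N}\le1+\varrho/N\quad\text{everywhere},\\[2pt]
W^\pm_{-R/N}\le-1\ \text{ if }\varrho<R,\qquad W^\pm_{-R/N}\ge1\ \text{ if }\varrho>R.
\end{array}
\end{equation}

\textbf{Step 2.} We construct barriers for $t\le1$. Use the variables $\tau=1-t$ and $Nx$, with polar coordinates $(\varrho,\vartheta)$, and put $\omega=N\vartheta$. For the noise level $2\kappa N^{-4}$ and $\nu=\kappa N^{-2}$, the equation becomes
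\[
\mathcal Pw:=\partial_\tau w-\nu\Delta w-\min\{N\tau,1\}\,|Dw|\,k(w,N\arg Dw)=0.
\]
Let $\Xi_0=\int_0^ym_0^{-1}dy'$ and $j=\partial_y\partial_\omega m_0\cdot\partial_\omega\Xi_0$ for $|y|<1$. Integration by parts gives
\[
\bar j(\omega):=\int_{-1}^1j\,dy=\int_{-1}^1\Big(\frac{\partial_\omega m_0}{m_0}\Big)^2dy\ge4c_1
\]
for some $c_1>0$. Define $m_1=\int_{-1}^y\big(2c_1-j+(\bar j-4c_1)\rho\big)dy'$. Then
\begin{equation}\label{corr}
\partial_ym_1+j\ge2c_1,\qquad m_1=2c_1(y\mp1)\ \text{ for }\pm y\ge\tfrac12.
\end{equation}
For small $\kappa$, the function $m=m_0+\kappa m_1$ is positive on $(-1,1)$, has simple zeros at $\pm1$, and is independent of $\omega$ for $|y|\ge\frac12$. Let $\Xi=\int_0^ym^{-1}dy'$; then $\partial_\omega\Xi$ and its derivatives are bounded. Given $R(\tau)\in[\frac34,\frac54]$ with bounded derivative, define $w\in(-1,1)$ by
\[
\nu\,\Xi(w,\omega)=\varrho-R(\tau).
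\]
For $\varrho\ge\frac14$, with all functions evaluated at $(w,\omega)$, differentiation gives
\[
\partial_\tau w=-\frac m\nu R',\qquad Dw=\frac m\nu\Big(e_\varrho-\frac{\kappa\,\partial_\omega\Xi}{N\varrho}e_\vartheta\Big),\qquad\nu\Delta w=\frac m\nu\big(\partial_ym+O(N^{-2})\big).
\]
In particular $N\arg Dw=\omega-\kappa\,\partial_\omega\Xi/\varrho+O(N^{-2})$. Where $\partial_\omega k\ne0$, we have $\varrho=R+O(\nu)$ and $\partial_\omega\Xi=\partial_\omega\Xi_0+O(\kappa)$. Expanding $k$, we find for any constant $\eta$ with $|\eta|\le1$ that
\begin{equation}\label{exp}
\mathcal P(w+\eta)=\frac m\nu\Big[-R'-\kappa(\partial_ym_1+j)+O\big(\kappa^2+\kappa|R-1|+|\eta|+N^{-2}+e^{-N\tau}\big)\Big].
\end{equation}
On $\frac14\le\varrho\le\frac12$, the function $w+1$ and its derivatives up to order two are exponentially small in $1/\nu$. We cut off $w+1$ there, so that $w=-1$ for $\varrho\le\frac14$. Then $|\mathcal P(w+\eta)|<N^{-1}$ on $\{\varrho\le\frac12\}$ for large $N$.

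Fix $\kappa_0$ small and $C_1$ large, and put $s=c_1\kappa_0/10$. For any fixed $C_2$ and all large $N$, (\ref{corr}) and (\ref{exp}) give the following.

(a) For $\kappa=\kappa_0$ and $R=1-10s\tau+C_1N^{-1}(1-e^{-N\tau})$, the function $\underline w=w-(2+\tau)/N$ satisfies $\mathcal P\underline w<0$.

(b) For all sufficiently small $\kappa$ and $R=1-5s-s\tau-C_1N^{-1}(1-e^{-N\tau})$, the function $\overline w=w+(C_2+\tau)/N$ satisfies $\mathcal P\overline w>0$.

\textbf{Step 3.} Let $\ep=2\kappa_0N^{-4}$, and suppose that $\|\Phi^\ep-\Phi^0\|_\infty<s/N$. Let $\xi_*$ be a point with $\tau=1$ and $\varrho=1-9s$. At $\tau=0$, (\ref{sand2}) and (\ref{start}) give
\[
W^\ep_{-(1-2s)/N}\ge W^+_{-(1-s)/N}\ge\underline w.
\]
By the parabolic comparison principle, $W^\ep_{-(1-2s)/N}(\xi_*)\ge\underline w(\xi_*)>0$. Thus $\Phi^\ep(\xi_*,0)>(1-2s)/N$, and so
\begin{equation}\label{low}
\Phi^0(\xi_*,0)>(1-3s)/N.
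\end{equation}

Now keep $N$ fixed, let $\ep'$ be small, and put $W=W^{\ep'}_{-(1-3s)/N}$. By (\ref{sand}), $W\le W^-_{-(1-4s)/N}$. By (\ref{start}) and comparison with the supersolution $1+(\langle\varrho\rangle+C\tau)/N$, we have $W\le1+(C_2-1)/N$ on $\{\varrho\le2\}$, for some $C_2$ independent of $N$. Together with (\ref{start}), this shows that $W\le\overline w$ on the parabolic boundary of $\{\varrho<2,\ 0<\tau\le1\}$. Hence $W(\xi_*)\le\overline w(\xi_*)<0$, that is, $\Phi^{\ep'}(\xi_*,0)<(1-3s)/N$. Letting $\ep'\downarrow0$ contradicts (\ref{low}). Therefore $\|\Phi^\ep-\Phi^0\|_\infty\ge s/N=s(2\kappa_0)^{-1/4}\ep^{1/4}$.
\end{proof}

\subsection{A diffusion that vanishes for two values of $y$}

Consider the uncontrolled one-dimensional system
\[
dX_s=b(Y_s)ds+\hat\sigma(Y_s)dB_s+\sqrt\ep\,d\tilde B_s,\qquad dY_s=Z_sdB_s+\tilde Z_sd\tilde B_s,\qquad Y_T=\phi(X_T).
\]
Its equation is
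\begin{equation}\label{bad}
\partial_tW+\tfrac12(\hat\sigma(W)^2+\ep)\partial_x^2W+b(W)\partial_xW=0,\qquad W(T,\cdot)=\phi.
\end{equation}
For fixed $\ep>0$, Proposition \ref{pr-cl} applies with $\theta=(\hat\sigma^2+\ep)^{1/2}$, $\sigma=0$ and noise level $1$. It gives a unique classical solution $W^\ep$.

\begin{theorem}\label{th-no}
There are $b,\hat\sigma\in C_b^\infty(\R)$, with $\hat\sigma$ vanishing only at $\pm1$, a constant $\ell$ and a sequence $\ep_j\downarrow0$ with the following property. For every $T$, every $\phi\in C_b^3$ with $\|\phi-2\tanh\|_\infty<\frac14$, and all large $j$,
\[
(-1)^jW^{\ep_j}(t,x)\ge1\quad\text{whenever }|x|\le\tfrac12(T-t)-\ell.
\]
In particular, if $T>2\ell$, then $W^\ep$ has no limit at any point of a nonempty open set.
\end{theorem}

\begin{proof}
Let $b(y)=y$ on $[-3,3]$. Let $\varsigma$ be smooth with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. With $\delta_k=e^{-k!}$, define
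\[
f_i(y)=\sum_{k\ge2,\ k\equiv i\ (\mathrm{mod}\ 2)}\delta_k\,\varsigma(k!\,y),\qquad\hat\sigma(y)=f_0(y-1)f_1(y+1),\qquad\ep_j=\delta_{j+2}^2.
\]
The series converge with all derivatives, and $f_i$ vanishes only at $0$. Consider the measure $d\mu_j=2(\hat\sigma^2+\ep_j)^{-1}dy$ on $[-3,3]$, first for even $j$.

On $|y-1|\le1/j!$ we have $\hat\sigma\le2\delta_{j+2}$, so this interval has mass at least $4/(5\,j!\,\ep_j)$. Outside a fixed neighborhood of $1$, the factor $f_0(y-1)$ is bounded below, and $f_1(y+1)\ge\delta_{j+1}$ unless $|y+1|\le2/(j+1)!$. The mass there is at most
\[
\frac8{(j+1)!\,\ep_j}+O(\delta_{j+1}^{-2})=o\Big(\frac1{j!\,\ep_j}\Big).
\]
Thus the normalized measures concentrate at $1$ along even $j$. In the same way they concentrate at $-1$ along odd $j$.

Let $(y_-,y_+)$ be either $(-3,\frac32)$ or $(-\frac32,3)$. Let $s_j$ be the mean of the normalized restriction of $\mu_j$ to this interval, so that $s_j-(-1)^j\to0$. The function $m(y)=\int_{y_-}^y(s_j-y')\,d\mu_j(y')$ vanishes at $y_\pm$. Integrating from $y_-$ if $y\le s_j$, and from $y_+$ otherwise, we get
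\[
m(y)\ge C^{-1}\min\{y-y_-,y_+-y\}^2
\]
with $C$ independent of $j$. So the solution of $\Theta'=m(\Theta)$, $\Theta(0)=0$, tends to $y_\pm$ at $\pm\infty$ uniformly in $j$. Since $\frac12(\hat\sigma^2+\ep_j)m'=s_j-y$, the wave $\Theta(x+s_j(T-t))$ solves the equation in (\ref{bad}).

Denote the two profiles by $\underline\Theta,\overline\Theta$ and their speeds by $\underline s_j,\overline s_j$. There is $\ell_0$, independent of $j$ and $\phi$, such that $\underline\Theta(x-\ell_0)\le\phi(x)\le\overline\Theta(x+\ell_0)$. By comparison,
\[
\underline\Theta\big(x-\ell_0+\underline s_j(T-t)\big)\le W^{\ep_j}(t,x)\le\overline\Theta\big(x+\ell_0+\overline s_j(T-t)\big).
\]
Choose $\ell$ such that $\underline\Theta(\ell-\ell_0)\ge1$ and $\overline\Theta(\ell_0-\ell)\le-1$ for all $j$. The left inequality gives the claim for large even $j$, and the right one for large odd $j$.
\end{proof}

\section{Appendix: the proof of Proposition \ref{pr-cl}}

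We use the following standard facts on uniformly parabolic Bellman equations \cite{KS,Kry87,Wang,Lie}. Let $\|\cdot\|_\beta$ and $\|\cdot\|_{2+\beta}$ be the parabolic H\"older norms on $[0,T]\times\R^n$. Consider
\begin{equation}\label{bell}
\partial_tw+\inf_u\{\tr[A^uD^2w]+(b^u)\tp Dw+f^u\}=0,\qquad w(T,\cdot)=\phi\in C_b^3,
\end{equation}
where the coefficients are functions of $(t,x)$ bounded by $\Lambda$, and $A^u\ge\Lambda^{-1}I$. There is $\beta=\beta(n,\Lambda)\in(0,1)$ such that, if the coefficients are bounded in $\|\cdot\|_\beta$ uniformly in $u$, then (\ref{bell}) has a unique solution with $\|w\|_{2+\beta}<\infty$, and
\begin{equation}\label{M}
\|w\|_\beta\le M_1,\qquad\|Dw\|_\beta\le M_2,\qquad\|w\|_{2+\beta}\le M_3.
\end{equation}
Here $M_1$ depends only on $n,\Lambda,T,\|\phi\|_{C_b^3}$. The constant $M_2$ depends in addition on $\sup_u\|A^u\|_\beta$, and $M_3$ also on $\sup_u(\|b^u\|_\beta+\|f^u\|_\beta)$.

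\textbf{Step 1.} We prove existence. Given $v$, put $\zeta=(\xi,v(\xi)+c)$, $\theta=\theta(\zeta,u)$, and
\[
A^u=\theta^2a_\ep,\qquad f^u=\frac{h(\zeta,Dv,u)+g(\zeta,\theta(Dv)\tp\sigma,u)}{1+|Dv|^2},\qquad b^u=f^uDv.
\]
The constant $\Lambda$ can be chosen independently of $v$ and $c$. Choosing $M_1,M_2,M_3$ in this order, we see that $v\mapsto w$ maps the set defined by (\ref{M}) into itself. This set is convex and compact in $C^{1,2}_{loc}$, and the map is continuous by uniqueness for (\ref{bell}). The Schauder-Tychonoff theorem gives a fixed point $w$, and $W_c^\ep=w+c$ solves (\ref{hjb}).

\textbf{Step 2.} The difference of two $C_b^{1,2}$ solutions satisfies a homogeneous linear parabolic equation with bounded measurable coefficients. The maximum principle gives uniqueness and the second estimate in (\ref{basic}). Also $|H_\ep(t,x,y,D\phi,D^2\phi,u)|\le C$ for all $y$ and $u$. Comparison with $\phi+c\pm C(T-t)$ gives the first estimate.

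\textbf{Step 3.} Let $h=p\tp b$ and $W=W_c^\ep$. We use the verification argument of \cite[Section 4.3]{HJX}. For a weak solution to (\ref{fbsde}), put
\[
\hat Y_s=Y_s-W(s,X_s),\qquad\hat Z_s=(Z_s,\tilde Z_s)-\theta(s,X_s,Y_s,u_s)\,\big((DW)\tp\sigma_\ep\big)(s,X_s).
\]
By It\^o's formula, (\ref{hjb}) and the boundedness of $DW$ and $D^2W$,
\[
d\hat Y_s=-\Pi_sds+\hat Z_s\,d(B,\tilde B)_s,\qquad\Pi_s\ge-C_\ep(|\hat Y_s|+|\hat Z_s|),\qquad\hat Y_T=0.
\]
It\^o's formula for $(\hat Y^-)^2$ and Gronwall's inequality give $Y_t\ge W(t,x)$.

Conversely, choose a Borel minimizer $u^*(s,x)$ in (\ref{hjb}). Substitute $u^*(s,X_s)$ and $W(s,X_s)$ for $u_s$ and $Y_s$ in the forward equation. The resulting SDE has bounded Borel coefficients and a uniformly nondegenerate diffusion, so it has a weak solution \cite[Section 2.6]{Kry80}. Defining $(Y,Z,\tilde Z)$ by $\hat Y=0$ and $\hat Z=0$, we obtain a weak solution to (\ref{fbsde}) with $Y_t=W(t,x)$. \ \rule{0.5em}{0.5em}

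\end{document}
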